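\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{openquestion}{Open Question}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\var}{\mathop{\mathbf{Var}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}

\title{Optimizing Solution-Samplers without Mixtures:\\ A Short Proof via the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

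\begin{document}
\maketitle

\begin{abstract}
Policy-gradient methods attack a combinatorial problem by training a model that samples its solutions. Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos proved that, for a broad class of problems, there is such a model with polynomially many parameters that stochastic gradient descent trains to near-optimality in polynomially many steps. We give a short, self-contained proof of their theorem. Our model draws a point from a single exponential family on the convex hull of the solutions and rounds it at random. One change of variables shows both that this model can be nearly optimal and that its gradients do not vanish. The proof needs no mixture of temperatures, no smoothness estimate and no external convergence theorem. It also shows that the variance-preservation hypothesis of the original theorem can be dropped.
\end{abstract}

\section{Introduction}

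In neural combinatorial optimization \cite{bello}, a parametric model receives an instance and outputs a random solution, and gradient steps are taken on the expected cost. There are exponentially many solutions and the objective is not convex, so it is unclear whether any small model can be trained in this way.

Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos \cite[Theorem~1]{cfkkt} showed that one can, provided that the cost is bilinear in suitable features. Their model mixes two exponential families on the solutions. A ``fast'' component concentrates on good solutions, while a ``slow'' one stays nearly uniform and keeps the gradient from vanishing. The analysis \cite[Appendices C--F]{cfkkt} bounds the loss of the fast component through level sets of the cost, and compares the first two moments of the slow component with those of the uniform distribution. It then proves that a regularized loss is quasar convex and smooth, invokes a convergence theorem of \cite{hmr}, and transfers the conclusion to the unregularized loss.

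We show that these steps can be avoided by placing the exponential family on the \emph{convex hull} of the solutions. A convex set can be shrunk toward any of its points, and this operation supplies both of the estimates that the theorem requires.

\subsection{The Framework}

We work in the setting of \cite{cfkkt}. The instances $I\in\calI$ share a finite solution space $S$, and an oracle returns the cost $L(s;I)$ of a solution $s$. A \emph{solution generator} $p(W)$, with parameter $W\in\calW$, assigns to each instance a distribution $p(\cdot;I;W)$ on $S$. Given a prior $\calR$ on $\calI$, put
\[
\calL(W)=\E_{I\sim\calR}\ \E_{s\sim p(\cdot;I;W)}[L(s;I)],
\qquad
\opt=\E_{I\sim\calR}\Big[\min_{s\in S}L(s;I)\Big].
\]
The description sizes $[\calI]$ and $[\calW]$ are the numbers of bits used to specify an instance and a parameter.

\begin{definition}[{\cite[Definition~2]{cfkkt}}]\label{def:main}
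For a prior $\calR$ and $\eps>0$, the family $\calP=\{p(W):W\in\calW\}$ is
\begin{enumerate}
\item \textbf{complete} if $\calL(\overline W)\le\opt+\eps$ for some $\overline W\in\calW$;
\item \textbf{compressed} if $[\calW]\le\poly([\calI],\log(1/\eps))$;
\item \textbf{efficiently optimizable} if a first-order method for $\calL$ finds $\widehat W$ with $\calL(\widehat W)\le\calL(\overline W)+\eps$ within $\poly([\calW],1/\eps)$ updates.
\end{enumerate}
\end{definition}

We keep the conventions of the original proof. The parameter space is a Euclidean ball, whose points are described to an accuracy that preserves the loss up to $\eps$, and updates use real arithmetic. The method may add a regularizer that does not depend on the costs. The guarantee for a stochastic method holds in expectation.

\subsection{Our Results}

\paragraph{Our Contributions.}
\begin{itemize}
\item We prove the main theorem of \cite{cfkkt} using a change of variables, a gradient formula and a telescoping sum. The whole proof is in Section~\ref{sec:proof}.
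\item We do not use Item~3 of the assumption below. Consequently, applications need no problem-specific variance calculation.
\end{itemize}

\begin{assumption}[{\cite[Assumption~1]{cfkkt}}]\label{as:main}
There are feature mappings $\psi_S:S\to\R^{n_X}$ and $\psi_\calI:\calI\to\R^{n_Z}$ and positive numbers $D_S,D_\calI,C$ with the following properties.
\begin{enumerate}
\item \emph{(Boundedness)} $\|\psi_S(s)\|_2\le D_S$ and $\|\psi_\calI(I)\|_2\le D_\calI$ for all $s$ and $I$.
\item \emph{(Bilinearity)} $L(s;I)=\psi_\calI(I)^\top M\psi_S(s)$ for a matrix $M$ with $\|M\|_\F\le C$.
\item \emph{(Variance preservation)} For uniform $s\in S$ and all $v$, $\var[v\cdot\psi_S(s)]\ge\alpha\|v\|_2^2$, where $\alpha\ge1/\poly([\calI])$.
\item \emph{(Polynomial size)} $n_X,n_Z,D_S,D_\calI,C\le\poly([\calI])$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Items 1, 2 and 4 of Assumption~\ref{as:main} hold. Then for every prior $\calR$ and every $\eps>0$, some family $\calP$ of solution generators is complete, compressed and efficiently optimizable.

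More precisely, let $B=CD_SD_\calI$ and, without loss of generality, $\eps\le B$. The parameter space $\calW$ is the unit Frobenius ball in $\R^{n_Z\times n_X}$, and $\calP$ depends on neither $M$ nor $\calR$. From any starting point in $\calW$, projected SGD with entropy regularization makes
\[
T=\big\lceil 2^{26}\,n_X^4\,(B/\eps)^8\big\rceil
\]
updates, each with one call to the cost oracle, and returns $\widehat W$ with $\E[\calL(\widehat W)]\le\opt+\eps$. With exact gradients, the best iterate satisfies this bound deterministically.
\end{theorem}

\begin{remark}[The Costs Are Unknown]
A generator that knew $M$ could simply output an optimal solution. As in \cite{cfkkt}, ours does not know $M$, and it learns about the costs only through policy gradients at the current parameter.
\end{remark}

\begin{remark}[The Cost of Sampling]
Like the original theorem, Theorem~\ref{thm:main} bounds the number of updates and not the time needed to draw a sample. Apart from running the generator, an update consists of a rank-one step and a rescaling. The separate results of \cite{cfkkt} on efficient sampling for Min-Cut and matchings are not treated here.
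\end{remark}

\subsection{Related Work}

\paragraph{Policy-Gradient Landscapes.}
The closest work is \cite{cfkkt}, which contains the only earlier proof of the theorem that we know. From it we take the entropy regularizer and the observation that the regularized gradient correlates with the direction of the optimum through a variance \cite[Lemma~4]{cfkkt}. We rederive this identity in \eqref{eq:corr}. The gradient estimator is REINFORCE \cite{williams}, and the telescoping sum is the usual one for projected gradient descent \cite{zinkevich}.

Convergence rates for tabular policies \cite{agarwal,mei,labbi} concern models with a parameter for every action, which are not compressed. Among these works, Labbi et al.\ \cite{labbi} also obtain polynomial rates by replacing the softmax. Chen, \v{S}i\v{s}ka and Szpruch \cite{css} prove linear convergence of the entropy-regularized gradient flow for log-linear policies on continuous action spaces. They bound the Fisher information from below by a constant that depends on the initialization, whereas Theorem~\ref{thm:main} needs a polynomial bound.

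\paragraph{Exponential Families on Convex Bodies.}
Our densities are those of continuous exponential weights, of simulated annealing for convex optimization \cite{kv}, and of the entropic barrier \cite{be}. Their log-concavity has been exploited in linear bandits \cite{ito}. Part (a) of Lemma~\ref{lem:shrink} is, up to a factor of two, a bound of Kalai and Vempala \cite{kv}. The device of shrinking a convex set toward a comparison point is familiar from Blum and Kalai's analysis of universal portfolios \cite{bk}. Rounding a point of a polytope to a random vertex with the same mean is also standard; see \cite{geo} for its use in neural combinatorial optimization. Our contribution is to use this sampler as the solution generator, and to observe that the same shrinking gives the variance bound that replaces both the slow component and Item~3.

\section{Combinatorial Applications}

Suppose that $\psi_S(s)\in[-1,1]^N$, that $\psi_\calI(I)\in[-\Lambda,\Lambda]^N$, and that $M$ is diagonal with possibly unknown entries in $[-1,1]$. We can take $D_S=C=\sqrt N$ and $D_\calI=\Lambda\sqrt N$. Theorem~\ref{thm:main} then applies whenever $N,\Lambda\le\poly([\calI])$, regardless of which solutions are feasible. This covers the examples of \cite{cfkkt}.

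\paragraph{Cuts, Matchings and Tours.}
For Max-Cut, Min-Cut, bipartite matching and the Traveling Salesman Problem, let $\psi_S(s)$ indicate the edges in the cut, matching or tour. Let $\psi_\calI(I)$ list the polynomially bounded edge weights, negated for a maximization problem.

\paragraph{Max-$k$-CSP.}
For constant $k$, let $\psi_S(s)$ list the multilinear monomials of degree at most $k$ in the $\pm1$ variables. The number of satisfied constraints is a linear combination of these, and $\psi_\calI(I)$ lists its negated coefficients.

\section{The Optimization Landscape}

This section gives motivation and is not used in the proof.

\paragraph{Obstacle: Discrete Families Freeze.}
For an exponential family with entropy regularization, the progress made by a gradient step is a variance under the current distribution. On a finite set this variance can be exponentially small. Take the two solutions $\pm1$, with probabilities proportional to $e^{-wx/\lambda}$ at a small temperature $\lambda$. At $w=1$ the variance is $\cosh^{-2}(1/\lambda)\approx4e^{-2/\lambda}$, even if the favored solution is the wrong one. The slow component of \cite{cfkkt} is there to restore this variance.

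\paragraph{Solution: Sample a Fractional Point, Then Round.}
Put the density proportional to $e^{-wy/\lambda}$ on the whole interval $[-1,1]$, and round $y$ to $\pm1$ while preserving its mean. At $w=1$ the variance of $y$ is $\lambda^2-\sinh^{-2}(1/\lambda)\approx\lambda^2$, and its mean is still within $\lambda$ of the favored endpoint. The same happens on every polytope. Moving a $\lambda$-fraction of the way toward any solution changes the density by only a constant factor, so the distribution keeps a spread of order $\lambda$ toward every solution.

\section{A Complete, Compressed and Efficiently Optimizable Sampler on the Convex Hull}\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Divide $\psi_S,\psi_\calI,M$ by $D_S,D_\calI,C$ respectively, and divide the costs and $\eps$ by $B$. We may therefore assume $D_S=D_\calI=C=1$ and $\eps\le1$. Set $n=n_X$ and $\lambda=\eps/(4n)$.

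\paragraph{The Generator.}
Let $K$ be the convex hull of $\psi_S(S)$, a polytope in the unit ball of $\R^n$. Let $dy$ be Lebesgue measure on its affine hull (a unit mass if $K$ is a point). For $w\in\R^n$, define a probability density on $K$ by
\[
q_w(y)=e^{-w\cdot y/\lambda-A(w)},\qquad A(w)=\log\int_K e^{-w\cdot y/\lambda}\,dy,
\]
and denote its mean by $m_w$ and its covariance matrix by $\Sigma_w$.

Each $y\in K$ is a convex combination of feature vectors, so we can \emph{round} it to a random solution $s$ with $\E[\psi_S(s)\mid y]=y$. Fix any measurable rule for doing so, such as barycentric coordinates in a triangulation of $K$ by its vertices.

Let $\calW=\{W\in\R^{n_Z\times n}:\|W\|_\F\le1\}$. For an instance $I$ and a parameter $W\in\calW$, we always write
\[
z=\psi_\calI(I),\qquad w=W^\top z,\qquad c=M^\top z .
\]
These three vectors have norm at most $1$. \textbf{The generator $p(W)$ draws $y\sim q_w$ and rounds it.} Since $L(s;I)=c\cdot\psi_S(s)$, its loss is $\calL(W)=\E_I[c\cdot m_w]$.

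\begin{lemma}[Shrinking]\label{lem:shrink}
For all $\|w\|_2\le1$, $x\in K$ and $v\in\R^n$,
\[
\textup{(a)}\quad w\cdot(m_w-x)\le2n\lambda,
\qquad\qquad
\textup{(b)}\quad |v\cdot(x-m_w)|\le\frac4\lambda\sqrt{v^\top\Sigma_wv}\,.
\]
\end{lemma}

\begin{proof}
The map $y\mapsto\tilde y=(1-\lambda)y+\lambda x$ sends $K$ injectively into $K$, multiplies volumes by $(1-\lambda)^{\dim K}\ge(1-\lambda)^n$, and satisfies $q_w(\tilde y)=q_w(y)\,e^{w\cdot(y-x)}$. For continuous $f\ge0$, restricting $\int_K fq_w$ to the image of this map therefore gives
\begin{equation}\label{eq:shrink}
\E_{y\sim q_w}[f(y)]\ \ge\ (1-\lambda)^n\E_{y\sim q_w}\big[f(\tilde y)\,e^{w\cdot(y-x)}\big].
\end{equation}
For (a), take $f=1$. Jensen's inequality yields $w\cdot(m_w-x)\le-n\log(1-\lambda)\le2n\lambda$.

For (b), take $f(y)=(v\cdot(y-m_w))^2$. We have $(1-\lambda)^ne^{w\cdot(y-x)}\ge\frac34e^{-2}\ge\frac1{16}$ and $\E[\tilde y]-m_w=\lambda(x-m_w)$. Hence, by Jensen's inequality again,
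\[
v^\top\Sigma_wv\ \ge\ \tfrac1{16}\E[f(\tilde y)]\ \ge\ \tfrac1{16}f(\E[\tilde y])\ =\ \tfrac{\lambda^2}{16}\,\big(v\cdot(x-m_w)\big)^2.\qedhere
\]
\end{proof}

\paragraph{Completeness.}
Let $x$ be the feature vector of an optimal solution of $I$. The excess cost on $I$ is
\[
c\cdot(m_w-x)=w\cdot(m_w-x)+(w-c)\cdot(x-m_w).
\]
Bound the first term by (a) and the second by (b), and average over $I$. Since $2n\lambda=\eps/2$ and the square root is concave, every $W\in\calW$ satisfies
\begin{equation}\label{eq:gap}
\calL(W)-\opt\ \le\ \frac\eps2+\frac4\lambda\sqrt{V(W)},
\qquad\text{where}\quad V(W)=\E_I\big[(w-c)^\top\Sigma_w(w-c)\big].
\end{equation}
As $M\in\calW$ and $V(M)=0$, the family is complete with $\overline W=M$.

\paragraph{The Gradient.}
Let $H(W)=\E_I\E_{y\sim q_w}[\log q_w(y)]$ be the negative entropy, which does not depend on $M$, and let $\calL_\lambda=\calL+\lambda H$. Differentiating under the integral over the compact set $K$ shows that $\nabla A(w)=-m_w/\lambda$ and that $w\mapsto m_w$ has Jacobian $-\Sigma_w/\lambda$. Thus, as functions of $w$, the cost $c\cdot m_w$ has gradient $-\Sigma_wc/\lambda$, and $\lambda\E[\log q_w]=-w\cdot m_w-\lambda A(w)$ has gradient $\Sigma_ww/\lambda$. By the chain rule,
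\begin{equation}\label{eq:grad}
\lambda\nabla\calL(W)=-\E_I\big[z\,c^\top\Sigma_w\big],
\qquad
\lambda\nabla\calL_\lambda(W)=\E_I\big[z\,(w-c)^\top\Sigma_w\big].
\end{equation}
Taking the entrywise inner product with $W-M$ gives
\begin{equation}\label{eq:corr}
\lambda\nabla\calL_\lambda(W)\cdot(W-M)=V(W).
\end{equation}

\paragraph{Compression.}
A parameter consists of $nn_Z$ numbers in $[-1,1]$. Since $K$ lies in the unit ball, $\Sigma_w$ has operator norm at most $1$, so $\calL$ is $(1/\lambda)$-Lipschitz by \eqref{eq:grad}. Truncating every entry toward zero after $b$ binary digits keeps $W$ in $\calW$ and changes the loss by at most $2^{-b}\sqrt{nn_Z}/\lambda$. This is at most $\eps$ for $b=[\calI]+\lceil\log_2(\sqrt{nn_Z}/(\lambda\eps))\rceil$. By Item~4, we obtain $[\calI]\le[\calW]\le\poly([\calI],\log(1/\eps))$.

\paragraph{Efficient Optimization.}
At a parameter $W$, draw $I\sim\calR$ and two independent points $y,y'\sim q_w$. Round $y$ to a solution $s$, query its cost, and form
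\[
G=\big(w\cdot y-L(s;I)\big)\;z\,(y-y')^\top .
\]
Then $\|G\|_\F\le4$. Averaging over $s$ and $y'$ replaces $L(s;I)$ by $c\cdot y$ and $y'$ by $m_w$, so $\E[G]=\lambda\nabla\calL_\lambda(W)$ by \eqref{eq:grad}. The costs enter only through the term $-L(s;I)\,z(y-y')^\top$, which is an unbiased estimate of $\lambda\nabla\calL(W)$.

From any $W_0\in\calW$, run projected SGD:
\[
W_{t+1}=\Pi_\calW(W_t-\eta G_t),\qquad\eta=\frac1{2\sqrt T},
\]
where $G_t$ is a fresh copy of $G$ at $W_t$ and $\Pi_\calW(U)=U/\max\{1,\|U\|_\F\}$. The projection does not increase the distance to $M\in\calW$, so \eqref{eq:corr} gives
\[
\E\|W_{t+1}-M\|_\F^2\ \le\ \E\|W_t-M\|_\F^2-2\eta\E[V(W_t)]+16\eta^2 .
\]
Let $\widehat W$ be chosen uniformly from $W_0,\dots,W_{T-1}$. Summing over $t$ and using $\|W_0-M\|_\F\le2$, we get
\[
\E[V(\widehat W)]\ \le\ \frac2{\eta T}+8\eta\ =\ \frac8{\sqrt T}.
\]
By \eqref{eq:gap} and concavity of the square root, for $T\ge2^{26}n^4/\eps^8$,
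\[
\E[\calL(\widehat W)]-\opt\ \le\ \frac\eps2+\frac{16n}{\eps}\cdot\frac{\sqrt8}{T^{1/4}}\ \le\ \eps .
\]
The same computation applies when each $G_t$ is replaced by its mean. The iterates are then deterministic, and the best one has loss at most $\opt+\eps$.

Undoing the normalization gives the stated value of $T$, which is polynomial in $1/\eps$ and in $[\calI]\le[\calW]$. Since $\opt\le\calL(\overline W)$, the family is efficiently optimizable. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}

On the convex hull of the solutions, a single exponential family at temperature $\lambda$ is concentrated enough to be nearly optimal and spread enough to be trained. Both facts are instances of \eqref{eq:shrink}. The proof does not pass through quasar convexity, but Appendix~\ref{app:quasar} shows that our sampler also has this landscape property, which \cite[Proposition~1]{cfkkt} established for the mixture. The entropy regularizer remains part of the construction, which suggests the following question.

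\begin{openquestion}
Is there a complete and compressed family, depending on neither $M$ nor $\calR$, for which projected SGD without any regularizer becomes near-optimal in polynomially many steps from every starting point?
\end{openquestion}

\appendix

\section{Quasar Convexity and Stationary Points}\label{app:quasar}

We keep the normalization and notation of Section~\ref{sec:proof}. The following result is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Quasar Convexity]
For every $W\in\calW$,
\[
0\ \le\ \frac{\lambda^2}{8}\big(\calL_\lambda(W)-\calL_\lambda(M)\big)\ \le\ \nabla\calL_\lambda(W)\cdot(W-M).
\]
That is, $\calL_\lambda$ is $(\lambda^2/8)$-quasar convex on $\calW$ with respect to its minimizer $M$. Moreover, every stationary point $W$ of $\calL_\lambda$ on $\calW$ satisfies $\calL(W)\le\opt+\eps/2$.
\end{proposition}

\begin{proof}
Write $v=w-c$. Integrating \eqref{eq:grad} along the segment from $M$ to $W$ gives
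\[
\calL_\lambda(W)-\calL_\lambda(M)=\frac1\lambda\int_0^1t\,\E_I\big[v^\top\Sigma_{c+tv}\,v\big]\,dt\ \ge\ 0 .
\]
Under any distribution on $K$, the variance of $v\cdot y$ is at most $\max_{x\in K}(v\cdot(x-m_w))^2$. By Lemma~\ref{lem:shrink}(b), this maximum is at most $16\lambda^{-2}\,v^\top\Sigma_wv$. Hence $\calL_\lambda(W)-\calL_\lambda(M)\le8\lambda^{-3}V(W)$, and \eqref{eq:corr} gives the first claim.

At a stationary point, $\nabla\calL_\lambda(W)\cdot(W'-W)\ge0$ for all $W'\in\calW$. Taking $W'=M$ and using \eqref{eq:corr} gives $V(W)=0$, so the second claim follows from \eqref{eq:gap}.
\end{proof}

\end{document}
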